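\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{mainresult}{Main Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{Dist}}

\title{The Exchange Rate between Limiting Error Ratios and LP Sharpness\\ in Extended Formulations of Unrestricted Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iteration bound of Xiong and Freund for restarted PDHG contains the term $\kappa\theta^\star/\mu$, where $\kappa$ is the condition number of the constraint matrix, $\theta^\star$ is the limiting error ratio, and $\mu$ is the LP sharpness. Row preconditioning removes $\kappa$. We ask whether $\theta^\star$ can be removed as well, by rescaling, redundant inequalities or auxiliary variables, without paying for it in sharpness. The answer is no, and we determine the worst-case price. For every $\eps>0$ we construct polytopes in $n$ variables, with objectives of sharpness at least $1/(4\sqrt n)$ and limiting error ratio at most $2n^{3/2}K$, where $K=2^{n^{\Omega(1)}}$. In every extended formulation of these polytopes, \emph{whatever its size}, one of the objectives has $\theta^\star/\mu\ge K^{1-\eps}$. Column scaling attains the whole trade-off between the two measures, up to the loss in the exponent. For reformulations that depend only on the constraint matrix and preserve sharpness, we also obtain an exponential lower bound on iterations. On the positive side, at the cost of a factor $\sqrt2$ in sharpness, the limiting error ratio can be reduced to $\sqrt{2n}$ at any one vertex, and to $2n2^{n/2}$ at all vertices simultaneously.
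\end{abstract}

\section{Introduction, Motivations, and Main Results}

This paper studies how far the conditioning of a linear program can be improved by writing the program differently. The question matters for first-order methods such as the restarted primal-dual hybrid gradient method (rPDHG) \cite{AHLL,PDLP}, whose speed depends strongly on the formulation. We consider
\begin{equation}\label{eq:lp}
\min\ c^\top x\quad\text{s.t.}\quad x\in\F:=V\cap\R^n_+ ,\qquad V:=\{x:Ax=b\}.
\end{equation}
Let $L$ be the null space of $A$ and $P_L$ the orthogonal projection onto it. We assume that the optimal set $\mathcal X^\star$ is nonempty and different from $\F$. The optimal value is $\mathrm{OPT}$, and the set of optimal dual slack vectors is $\mathcal S^\star$. Xiong and Freund introduced the following two condition measures.

\begin{definition}[\cite{XF}]
The \emph{error ratio} at $x\in V\setminus\F$ is $\theta(x):=\dist(x,\F)/\dist(x,\R^n_+)$, and $\theta(x):=1$ on $\F$. The \emph{limiting error ratio} and the \emph{LP sharpness} of the objective $c$ are
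\[
\theta^\star(c):=\lim_{\eta\downarrow0}\ \sup_{x\in V,\ \dist(x,\mathcal X^\star)\le\eta}\theta(x),
\qquad
\mu(c):=\inf_{x\in\F\setminus\mathcal X^\star}\frac{c^\top x-\mathrm{OPT}}{\|P_Lc\|\,\dist(x,\mathcal X^\star)} .
\]
\end{definition}

Let $R(c):=\dist(0,\mathcal S^\star)/\|P_Lc\|$, and let $\kappa$ be the ratio of the extreme positive singular values of $A$. By \cite[Theorem 3.2]{XF}, the number of iterations of rPDHG with suitable step-sizes is at most a logarithmic factor times
\begin{equation}\label{eq:xf}
\kappa\cdot\left(\frac{\theta^\star+R}{\mu}\ +\ \text{the same expression for the dual problem}\right).
\end{equation}

\subsection{Motivating question}

The factor $\kappa$ in \eqref{eq:xf} belongs to the description of $\F$ and not to its shape. As observed in \cite{XF}, row operations make it equal to $1$.

The error ratio depends on the description too. For small $\delta>0$, maximize $x_3$ over the thin triangle $\{x\in\R^3_+:x_1+x_2+\delta x_3=\delta\}$. The sharpness is at least $1/\sqrt2$, but the points $(-\delta\eta,-\delta\eta,1+2\eta)$ show that $\theta^\star\ge1/\delta$. Now add the redundant inequality $x_3\le1$ together with its slack variable. The error ratio drops to an absolute constant, and the sharpness changes only by a constant factor.

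It is natural to ask whether this always works. \emph{Can every polytope be rewritten so that its limiting error ratios become moderate while its sharp objectives stay sharp?} Since the dimension does not appear in \eqref{eq:xf}, the rewriting should be allowed to use any number of new variables and constraints.

\subsection{The exchange rate between the two measures}

\begin{definition}[Reformulation]\label{def:ref}
A \emph{reformulation of $\F$} is a polyhedron $\hat\F=\{\hat x\in\R^N_+:\hat A\hat x=\hat b\}$ together with an affine map $\Phi(\hat x)=\Pi\hat x+o$ such that $\Phi(\hat\F)=\F$. The dimension $N$ is arbitrary. For $c\in L$, we write $\hat\theta^\star(c)$, $\hat\mu(c)$ and $\hat R(c)$ for the measures of the objective $\Pi^\top c$ on $\hat\F$.

A \emph{reformulation of $A$} consists of fixed matrices $\hat A,\Pi$ and affine functions $\hat b(b),o(b)$ that give a reformulation of $\F$ for every feasible right-hand side $b$.
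\end{definition}

The first notion is the usual one of an extended formulation. It covers row operations, column scalings, redundant inequalities and auxiliary variables, and there is no limit on the effort spent in finding them.

\begin{mainresult}[Informal version of Theorem \ref{thm:main}]\label{main}
For every $\eps\in(0,1)$ there is $\alpha>0$ such that, for infinitely many $n$, there are a polytope $\F\subset\R^n$, a set of objectives $\C$, and a number $K\ge2^{n^\alpha}$ with the following properties.
\begin{enumerate}[nosep]
\item Every $c\in\C$ has a unique optimal solution, $\mu(c)\ge1/(4\sqrt n)$, and $\theta^\star(c)\le2n^{3/2}K$.
\item For every $\rho\in[1,K]$, a column scaling divides both of these bounds by $\rho$.
\item In every reformulation of $\F$, some $c\in\C$ has $\hat\theta^\star(c)/\hat\mu(c)\ge K^{1-\eps}$.
\end{enumerate}
\end{mainresult}

\subsection{Remarks on Main Result \ref{main}}

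\paragraph{The exchange rate is one to one.}
Item 2 with $\rho=K$ shows that the error ratio alone is easy to remove. Item 3 shows that every factor removed from it reappears as a loss of sharpness, up to $K^\eps$ and a polynomial in $n$. For these polytopes the original formulation is essentially the best one.

\paragraph{Size does not help.}
The polytope has at most $n$ facets and polynomial encoding length, so lower bounds on extension complexity say nothing about it. Conversely, item 3 holds even if $N$ is exponential in $n$ or larger. It applies, for example, to every level of a lift-and-project hierarchy that preserves $\F$, and to the formulation with one variable per vertex.

\paragraph{The obstruction is global and high-dimensional.}
Both measures are local, and any one vertex can be repaired with at most $n$ new variables (Proposition \ref{prop:vertex}). All vertices can be repaired at once to the level $2n2^{n/2}$, whatever the data (Proposition \ref{prop:all}). Thus, among reformulations that lose at most a factor $\sqrt2$ in sharpness, the best worst-case limiting error ratio is $2^{n^{\Theta(1)}}$. Our exponent $\alpha$ is small and has not been optimized. We do not know whether the truth is $2^{\Theta(n)}$.

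\paragraph{Consequences for rPDHG.}
Main Result \ref{main} is about the primal condition measures, and hence about guarantees such as \eqref{eq:xf}. It is not by itself a lower bound on running time. For reformulations of $A$, Theorem \ref{thm:matrix} replaces $\hat\theta^\star$ by the smaller quantity $\hat R$. When the reformulation preserves sharpness, this does give an exponential lower bound on iterations (Corollary \ref{cor:iter}).

\subsection{Related works}

Earlier work on improving LP condition measures mostly concerns row operations and column scalings. Xiong and Freund bound $\theta^\star$ in terms of $1/\mu$ and the size of the dual optimal set \cite{XFrel}. They also show that central-path rescalings, which depend on the objective, improve the level-set geometry \cite{XFlevel}. Dadush, Huiberts, Natura and V\'egh \cite{DHNV} compute nearly optimal column scalings for the condition number $\bar\chi$. Dentes and Lu \cite{DL} design reformulations of particular LP families for PDHG. We know of no earlier lower bound on conditioning that holds for all extended formulations regardless of their size.

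Our proof starts from Yannakakis's idea \cite{Yan} that a formulation yields a factorization of a slack matrix. That idea has been used to bound the \emph{size} of formulations \cite{FMPTW,CLRS,KMR}. We bound instead a factorization norm, in the spirit of \cite{LS}, of a difference quotient of the slack matrix between nearby vertices. The closest phenomenon we know is in proof complexity, where G\"o\"os et al.\ \cite{GHJ} show that low-degree Sherali--Adams refutations can require exponentially large coefficients. Their result concerns one specific hierarchy.

Several tools in the proof are borrowed. They are the partition into spread sets of \cite{GPW}, the full-range argument of \cite{LMMPZ}, the pattern matrix estimate of \cite{She}, and the smoothing property of discrete Gaussians \cite{MR}. We prove the forms that we need.

\subsection{Notation}

Norms and distances are Euclidean unless marked otherwise, and $x^-$ is the negative part of $x$. We write $[m]=\{1,\dots,m\}$ and $\mathbf 1$ for the all-ones vector. The null space of $\hat A$ is $\hat L$. For a function $g$ on a finite set, $\E g$ is its mean under the uniform distribution and $\|g\|_2:=(\E g^2)^{1/2}$.

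\subsection{Organization}

Section \ref{sec:prelim} relates the two measures to norms of certain vectors and builds the instances. Section \ref{sec:lower} states and proves the lower bounds, and Section \ref{sec:upper} proves the upper bounds. Two proofs are deferred to the appendix.

\section{Preliminaries and Construction of the Instances}\label{sec:prelim}

\subsection{From condition measures to short vectors}

A small error ratio gives short multipliers. This is a local form of the standard dual description of Hoffman constants; see \cite{PVZ}.

\begin{lemma}\label{lem:mult}
Let $\bar x$ be optimal for $c$ in \eqref{eq:lp}, and suppose that $\bar x$ also minimizes $g^\top x$ over $\F$. Then there is $s\ge0$ with $P_Ls=P_Lg$, $s^\top\bar x=0$ and $\|s\|\le\theta^\star(c)\|P_Lg\|$. In particular, $s^\top x=g^\top(x-\bar x)$ on $V$.
\end{lemma}

\begin{proof}
Let $I=\{i:\bar x_i=0\}$ and $\varrho=\theta^\star(c)\|P_Lg\|$. For $h\in L$ and small $\eta>0$,
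\[
\eta\, g^\top h\ \ge\ -\|P_Lg\|\dist(\bar x+\eta h,\F)\ =\ -\|P_Lg\|\,\theta(\bar x+\eta h)\,\eta\|h_I^-\| .
\]
Letting $\eta\downarrow0$ gives $g^\top h\ge-\varrho\|h_I^-\|$. The right-hand side is the minimum of $s^\top h$ over the compact convex set $S$ of vectors $s\ge0$ that are supported on $I$ and satisfy $\|s\|\le\varrho$. By separation within $L$, we get $P_Lg\in P_L(S)$.
\end{proof}

Taking $g=c$ shows that $R(c)\le\theta^\star(c)$. The next lemma says that a reformulation with good sharpness must keep nearby points nearby. Define
\[
\Lambda:=\max\{\|P_{\hat L}\Pi^\top g\|:g\in L,\ \|g\|\le1\}.
\]
This number depends only on $A$, $\hat A$ and $\Pi$. It is positive when $\F$ has more than one point.

\begin{lemma}\label{lem:lift}
Let $\bar x,x$ be distinct points of $\F$. Let $c^0\in L$ satisfy $\|c^0\|\le\sqrt n-\frac14$ and $(c^0)^\top(x'-\bar x)\ge\frac12\|x'-\bar x\|$ for all $x'\in\F$. Then every $c\in L$ with $\|c-c^0\|\le\frac14$ has the unique optimal solution $\bar x$ and satisfies $\mu(c)\ge1/(4\sqrt n)$. Moreover, in any reformulation there are one such $c$ and points $\hat x^0,\hat x^1\in\hat\F$ with $\Phi(\hat x^0)=\bar x$, $\Phi(\hat x^1)=x$ and
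\[
\|\hat x^1-\hat x^0\|\le\frac{4\sqrt n}{\Lambda\,\hat\mu(c)}\,\|x-\bar x\| .
\]
\end{lemma}

\begin{proof}
The first claim follows from $c^\top(x'-\bar x)\ge\frac14\|x'-\bar x\|$ and $\|c\|\le\sqrt n$. Let $g$ attain the maximum defining $\Lambda$. By the triangle inequality, one of the two vectors $c=c^0\pm g/4$ has $\|P_{\hat L}\Pi^\top c\|\ge\Lambda/4$. Let $\hat x^1\in\hat\F$ be any preimage of $x$. Its optimality gap is at most $\sqrt n\|x-\bar x\|$. Let $\hat x^0$ be the optimal solution nearest to $\hat x^1$, and apply the definition of $\hat\mu(c)$.
\end{proof}

\subsection{A linear system on a cylinder}\label{sec:cyl}

Fix $\eps\in(0,1)$ and $t:=\lceil7/\eps\rceil$. Throughout, $k$ is a power of $2$ that is sufficiently large in terms of $t$. Set
\[
\lambda:=k^8,\qquad m:=\lambda^{4t},\qquad K:=\lambda^{tk}=m^{k/4}.
\]
Then $\log_2K$ is an integer, and it is at most $k^2$.

Consider a cylindrical grid with vertices $(r,i)$. The rows are $r=0,\dots,H$, where $H:=(2k+1)\log_2K$. The columns are $i=0,\dots,2k+1$, taken cyclically. For each $r\ge1$ and each $i$ there are a horizontal edge from $(r,i)$ to $(r,i+1)$ and a vertical edge from $(r-1,i)$ to $(r,i)$. Let $E$ be the set of edges, and write $z^{\rm h}_{r,i}$ and $z^{\rm v}_{r,i}$ for the corresponding entries of $z\in\R^E$. Define
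\[
\omega_r:=2^{\lfloor r/(2k+1)\rfloor}/K,\qquad \gamma_r:=\omega_r/\omega_{r-1}\in\{1,2\}.
\]
Thus $\omega_0=1/K$ and $\omega_H=1$. Each \emph{cell} $C=(r,i)$ with $r\ge1$ carries the linear form
\[
\partial_C(z):=z^{\rm h}_{r,i}-\gamma_r z^{\rm h}_{r-1,i}-z^{\rm v}_{r,i+1}+z^{\rm v}_{r,i},\qquad\text{where }z^{\rm h}_{0,i}:=0 .
\]
Let $E(C)$ be the set of at most four edges that occur in $\partial_C$. Summing first around each row and then over the rows gives
\begin{equation}\label{eq:tel}
f(z):=\sum_i z^{\rm h}_{H,i}\ =\ \sum_{C=(r,i)}\frac{\partial_C(z)}{\omega_r}.
\end{equation}
Finally, let $\Sigma:=\Z\cap[-3k^3,3k^3]$, $q:=|\Sigma|$, and
\[
Z:=\{z\in\Sigma^E:\partial_C(z)=0\text{ for all cells }C\}.
\]
By \eqref{eq:tel}, $f$ vanishes on $Z$, but this derivation uses coefficients as large as $K$. We will show that such coefficients cannot be avoided. Note that $|E|=O(k^4)$ and $q=O(k^3)$, so $3q|E|\le\lambda$.

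\subsection{Tables, pointers, and the matrix $B$}

A \emph{table} $a$ consists of a function $a_e:[m]\to\Sigma$ for each $e\in E$. We extend it by $a_e(0):=0$. A \emph{pointer} is a vector $p\in\{0,\dots,m\}^E$. Together they select the vector $z(a,p)\in\Sigma^E$ with entries $a_e(p_e)$.

Let $\R^{n_0}$ have a coordinate $v_\circ$, a coordinate $v_{e,j}$ for each $e\in E$ and $0\le j\le m$, and a coordinate $v_{C,\beta}$ for each cell $C$ and $\beta\in\{0,\dots,m\}^{E(C)}$. Let $Bv=0$ denote the system
\[
\sum_jv_{e,j}=v_\circ\quad(e\in E),\qquad
\sum_{\beta:\,\beta_e=j}v_{C,\beta}=v_{e,j}\quad(C\text{ a cell},\ e\in E(C),\ 0\le j\le m).
\]
All coordinates of a nonnegative solution are at most $v_\circ$. Each pointer $p$ gives a $0/1$ solution $\chi^p$, whose ones are in the positions $\circ$, $(e,p_e)$ and $(C,p_{E(C)})$.

For a table $a$, let $f^a\in\R^{n_0}$ have the entry $a_e(j)$ in position $(e,j)$ for every horizontal edge $e$ of row $H$, and zeros elsewhere. Let $w^a\in\{0,1\}^{n_0}$ mark the positions $(C,\beta)$ for which $\partial_C$ is nonzero at $(a_e(\beta_e))_{e\in E(C)}$. Then
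\begin{equation}\label{eq:eval}
(f^a)^\top\chi^p=f(z(a,p)),\qquad\text{and}\qquad (w^a)^\top\chi^p=0\ \text{ if }z(a,p)\in Z .
\end{equation}
We also have
\begin{equation}\label{eq:valid}
|(f^a)^\top v|\le15k^3K\,(w^a)^\top v\qquad\text{whenever }v\ge0\text{ and }Bv=0 .
\end{equation}
To see this, apply \eqref{eq:tel} to the vector $\bar z$ with $\bar z_e=\sum_ja_e(j)v_{e,j}$. It satisfies $f(\bar z)=(f^a)^\top v$ and $\partial_C(\bar z)=\sum_\beta v_{C,\beta}\,\partial_C((a_e(\beta_e))_e)$, and $|\partial_C|\le15k^3$ on $\Sigma^E$.

Our LPs have $n=3n_0$ or $n=2n_0+2$ variables. In both cases $(m+1)^4\le n\le m^5=k^{160t}$. Hence, with $\alpha:=1/(160t)$,
\begin{equation}\label{eq:sizes}
K\ge2^k\ge2^{n^\alpha}\qquad\text{and}\qquad \frac{K\lambda^{-6k}}{60k^3n^{3/2}}\ge K\lambda^{-7k}\ge K^{1-\eps}.
\end{equation}

\section{Lower Bounds for All Reformulations}\label{sec:lower}

\subsection{Statement of the lower bounds}

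Let $n=3n_0$ and
\begin{equation}\label{eq:F}
\F:=\{(u,v,v')\ge0:\ Bu=0,\ u_\circ=1,\ Bv=0,\ v+v'=u/K\}.
\end{equation}
For each pointer $p$, this polytope contains the two nearby points
\[
x^{p,0}:=(\chi^p,\,0,\,\chi^p/K)\qquad\text{and}\qquad x^{p,1}:=(\chi^p,\,\chi^p/K,\,0).
\]
Let $c^p:=P_L(\mathbf 1-2\chi^p,\mathbf 1,0)$, and let $\C$ be the set of all $c\in L$ within distance $\frac14$ of some $c^p$.

\begin{theorem}\label{thm:main}
The polytope \eqref{eq:F} has the following properties.
\begin{enumerate}[nosep]
\item Every $c\in\C$ has a unique optimal solution, $\mu(c)\ge1/(4\sqrt n)$, and $\theta^\star(c)\le2n^{3/2}K$.
\item For $1\le\rho\le K$, multiplying the variables $v,v'$ by $\rho$ gives $\hat\mu(c)\ge1/(4\rho\sqrt n)$ and $\hat\theta^\star(c)\le2n^{3/2}K/\rho$ for all $c\in\C$.
\item For every reformulation of $\F$ there is $\bar c\in\C$ such that
\[
\hat\theta^\star(c)\ \ge\ K^{1-\eps}\,\hat\mu(\bar c)\qquad\text{for all }c\in\C,\text{ including }c=\bar c .
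\]
\end{enumerate}
\end{theorem}

For the second theorem, append a zero column to $B$ and call the new coordinate $v_*$. Let $A$ be the matrix of the system
\begin{equation}\label{eq:A}
Bv=0,\qquad v+v'=u,\qquad (v,v')\ge0 ,
\end{equation}
in which $u$ is now part of the right-hand side. This matrix has $n=2n_0+2$ columns and entries in $\{0,\pm1\}$.

\begin{theorem}\label{thm:matrix}
For every reformulation of $A$ there are two instances $(b,c)$ and $(\bar b,\bar c)$, both with $0/1$ right-hand side and original sharpness at least $1/(4\sqrt n)$, such that
$\hat R(b,c)\ge K^{1-\eps}\hat\mu(\bar b,\bar c)$.
\end{theorem}

\begin{corollary}\label{cor:iter}
Suppose that a reformulation of $A$ satisfies $\hat\mu\ge\mu/\rho$ on all instances. Run rPDHG on the reformulated instance $(b,c)$ of Theorem \ref{thm:matrix}, with the objective projected onto $\hat L$ as in \cite{XF}. Start from any feasible primal point and zero multipliers, and use any restart rule and any fixed step-sizes with $\tau\sigma\|\hat A\|^2\le\frac14$. Then halving the distance from the dual slack vector to the dual optimal set takes at least $K^{1-\eps}/(8\rho\sqrt n)-\frac12$ iterations.
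\end{corollary}

The corollary is proved in Appendix \ref{app:iter}.

\subsection{A factorization lemma, and the proofs of Theorems \ref{thm:main} and \ref{thm:matrix}}

Both theorems rest on the following lemma, in which $N$ is arbitrary.

\begin{lemma}\label{lem:key}
Let $s^a,h^p\in\R^N$ be given for all tables $a$ and all $p\in[m]^E$. Suppose that $(s^a)^\top h^p=f(z(a,p))$ for all $a,p$, and that $s^a$ and $h^p$ have disjoint supports whenever $z(a,p)\in Z$. Then
\[
\max_a\|s^a\|\cdot\max_p\|h^p\|\ \ge\ K\lambda^{-6k}.
\]
\end{lemma}

The lemma is proved in Section \ref{sec:key}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x=(u,v,v')\in\F$. Since $0\le u\le\mathbf 1$ and $v'-\chi^p/K=(u-\chi^p)/K-v$,
\[
(c^p)^\top(x-x^{p,0})=\|u-\chi^p\|_1+\|v\|_1\ \ge\ \tfrac12\|x-x^{p,0}\| .
\]
Also $\|c^p\|\le\sqrt{2n/3}$. So Lemma \ref{lem:lift} applies, and gives the uniqueness and sharpness claims in item 1.

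The scaling in item 2 stretches distances by at most $\rho$ and does not lengthen the objective, which gives the bound on $\hat\mu$. For the error ratio we use \cite[Theorem 4.1]{XF}: if the optimal solution $x^\star$ is unique, then $\theta^\star\le\|x^\star-x\|/\min_ix_i$ for every strictly positive feasible $x$. The scaled polytope lies in $[0,1]^n$. It contains $(\bar u,\frac{\rho}{2K}\bar u,\frac{\rho}{2K}\bar u)$, where $\bar u$ is the average of all the $\chi^p$. All entries of $\bar u$ are at least $(m+1)^{-4}\ge1/n$. This proves item 2, and the case $\rho=1$ completes item 1.

Now fix a reformulation. For every pointer $p$, apply Lemma \ref{lem:lift} to $c^p$, $x^{p,0}$ and $x^{p,1}$. We obtain an objective in $\C$ and preimages $\hat x^{p,0},\hat x^{p,1}\in\hat\F$. Among these finitely many objectives, let $\bar c$ have the least value of $\hat\mu$. Since $\|x^{p,1}-x^{p,0}\|\le\sqrt n/K$,
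\begin{equation}\label{eq:h}
h^p:=K(\hat x^{p,1}-\hat x^{p,0})\qquad\text{satisfies}\qquad\|h^p\|\le\frac{4n}{\Lambda\,\hat\mu(\bar c)} .
\end{equation}

Let $c\in\C$. The definitions of $\F$ and $\C$ are invariant under relabeling the values $0,\dots,m$ separately for each edge. We may therefore assume that the optimal solution of $c$ is $x^{\mathbf 0,0}$, where $\mathbf 0$ is the zero pointer. For a table $a$, consider the linear function
\[
g^a(u,v,v'):=15k^3(w^a)^\top u+(f^a)^\top v .
\]
Its coefficient vector has norm at most $15k^3\sqrt n$. It is nonnegative on $\F$, by \eqref{eq:valid} and $Kv\le u$. By \eqref{eq:eval}, it vanishes at $x^{p,0}$ and $x^{p,1}$ whenever $z(a,p)\in Z$. In particular it vanishes at $x^{\mathbf 0,0}$, because $z(a,\mathbf 0)=0\in Z$.

Projecting the coefficient vector onto $L$ changes $g^a$ only by a constant on $\F$. So we may apply Lemma \ref{lem:mult} in $\hat\F$, at the point $\hat x^{\mathbf 0,0}$, to the vector $\Pi^\top P_Lg^a$. This yields $s^a\ge0$ with
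\begin{equation}\label{eq:s}
(s^a)^\top\hat x=g^a(\Phi(\hat x))\ \text{ on }\hat\F,\qquad \|s^a\|\le15k^3\sqrt n\,\Lambda\,\hat\theta^\star(c).
\end{equation}
Hence $(s^a)^\top h^p=(f^a)^\top\chi^p=f(z(a,p))$. If $z(a,p)\in Z$, then $s^a$ is orthogonal to both $\hat x^{p,0}$ and $\hat x^{p,1}$. All three vectors are nonnegative, so $s^a$ and $h^p$ have disjoint supports. Lemma \ref{lem:key}, \eqref{eq:h} and \eqref{eq:s} now give
\[
60k^3n^{3/2}\,\hat\theta^\star(c)/\hat\mu(\bar c)\ \ge\ K\lambda^{-6k},
\]
and item 3 follows from \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Extend $\chi^p$, $f^a$ and $w^a$ by a zero in position $*$. We use two families of instances of \eqref{eq:A}.

For a pointer $p$, take $u=\chi^p$. Lemma \ref{lem:lift} applies with $c^0=P_L(\mathbf 1,0)$, $\bar x=(0,\chi^p)$ and $x=(\chi^p,0)$. It gives an objective of sharpness at least $1/(4\sqrt n)$ and preimages $\hat x^{p,0},\hat x^{p,1}$. Let $(\bar b,\bar c)$ be the instance of this family with the least $\hat\mu$. Then $h^p:=\hat x^{p,1}-\hat x^{p,0}$ has norm at most $4n/(\Lambda\hat\mu(\bar b,\bar c))$.

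For a table $a$, take $u=\mathbf 1-w^a$ and the objective $(f^a)^\top v/(3k^3)+v_*$, projected onto $L$. Its norm is at most $\sqrt n$. By \eqref{eq:valid}, the first term vanishes on the feasible set. So a feasible point has optimality gap $v_*$ and distance $\sqrt2\,v_*$ from the optimal set, and the sharpness is at least $1/\sqrt{2n}$. Let $s^a$ be the least-norm optimal dual slack of the reformulated instance. If $(b,c)$ is the instance of this family with the largest $\hat R$, then $\|s^a\|\le\sqrt n\,\Lambda\hat R(b,c)$.

The vector $s^a$ differs from the reformulated objective by a vector in the row space of $\hat A$, and $\hat b$ and $o$ are affine in $u$. Hence there is an affine function $l_a$ such that
\[
(s^a)^\top\hat x=(f^a)^\top v/(3k^3)+v_*+l_a(u)
\]
for \emph{every} $u\ge0$ and every $\hat x$ feasible for $u$, where $(v,v')=\Phi(\hat x)$. In particular $3k^3(s^a)^\top h^p=f(z(a,p))$. Taking $v=0$ shows that $l_a\ge0$ on the orthant, so $l_a$ is nondecreasing in each coordinate. Complementary slackness gives $l_a(\mathbf 1-w^a)=0$.

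If $z(a,p)\in Z$, then $\chi^p\le\mathbf 1-w^a$, so $l_a(\chi^p)=0$. In this case $s^a$ is orthogonal to $\hat x^{p,0}$ and $\hat x^{p,1}$, and its support is disjoint from that of $h^p$. Apply Lemma \ref{lem:key} to the vectors $3k^3s^a$ and $h^p$, and use \eqref{eq:sizes}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

We test the factorization against a function $W$ that correlates with $f$ but with no single coordinate of the factorization. Call $\zeta\in\Sigma^I$, for $I\subseteq E$, \emph{forbidden} if no $z\in Z$ has $z_I=\zeta$.

\begin{lemma}\label{lem:W}
There is a function $W:\Sigma^E\to\R$ such that:
\begin{enumerate}[nosep]
\item $W$ is a sum of functions of at most $2k$ coordinates each, and $|W|\le\lambda^{2k}$;
\item $\E[Wf]\ge\frac12$;
\item $\big|\E[W\mid z_I=\zeta]\big|\le\lambda^{2k+1}/K$ whenever $|I|\le2k$ and $\zeta\in\Sigma^I$ is forbidden.
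\end{enumerate}
\end{lemma}

Lemma \ref{lem:W} is proved in Appendix \ref{app:W}. We also use two standard facts.

First, every function $g$ on $\Sigma^E$ has an orthogonal decomposition $g=\sum_{J\subseteq E}g^{=J}$. Here $g^{=J}:=\prod_{e\in J}(\mathrm{id}-\E_e)\prod_{e\notin J}\E_e\,g$, and $\E_e$ averages over $z_e$. The component $g^{=J}$ depends only on $z_J$ and has mean zero in each of these coordinates. Moreover, $\E[g\mid z_I]=\sum_{J\subseteq I}g^{=J}$.

The second fact is Janson's inequality \cite[Theorem 2.14]{JLR}. Form a random subset of a finite ground set by including its elements independently, and let $Y$ count the members of a given family of sets that it contains. Let $\Delta$ be the sum, over all ordered pairs of intersecting members (equal pairs included), of the probability that both are contained. Then $\Pr[Y=0]\le\exp(-(\E Y)^2/(2\Delta))$.

In the rest of this subsection, $a$ is a uniform random table and $p$ is an independent uniform element of $[m]^E$.

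\begin{lemma}\label{lem:rank1}
Let $s(a)$ and $h(p)$ be real functions with $s(a)h(p)=0$ whenever $z(a,p)\in Z$. Then
\[
\big|\E[W(z(a,p))\,s(a)\,h(p)]\big|\ \le\ \frac{\lambda^{6k}}{2K}\,\|s\|_2\|h\|_2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: partitioning the support of $h$.}
Start with $X'=\operatorname{supp}h$. While $X'$ has density greater than $m^{-k/2}=K^{-2}$ in $[m]^E$, do the following. Choose an inclusion-maximal $I\subseteq E$ for which some $\beta\in[m]^I$ satisfies $\Pr_{p\in X'}[p_I=\beta]\ge m^{-|I|/2}$; the empty set always qualifies. Remove the \emph{piece} $X=\{p\in X':p_I=\beta\}$ from $X'$.

By maximality, each piece satisfies
\begin{equation}\label{eq:spread}
\Pr_{p\in X}[p_J=\beta']\le m^{-|J|/2}\qquad\text{for all }J\subseteq E\setminus I\text{ and }\beta'\in[m]^J .
\end{equation}
Its density is at most $m^{-|I|}$ and greater than $m^{-k/2-|I|/2}$, so $|I|<k$. No label $(I,\beta)$ occurs twice. Hence there are at most $(1+m|E|)^k$ pieces, and
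\begin{equation}\label{eq:kraft}
\sum_{\text{pieces}}m^{-|I|}\le(1+|E|)^k .
\end{equation}

\emph{Step 2: almost every table has full range on every piece.}
Call $a$ \emph{good} if, for every piece $X$ with label $(I,\beta)$ and every $z\in\Sigma^E$, some $p\in X$ has $a_e(p_e)=z_e$ for all $e\notin I$.

Fix $X$ and $z$. Apply Janson's inequality to the random set $\{(e,j)\in E\times[m]:a_e(j)=z_e\}$ and the family of sets $\{(e,p_e):e\notin I\}$, $p\in X$. Group the pairs by the set $J\subseteq E\setminus I$ on which they agree. By \eqref{eq:spread},
\[
\frac{\Delta}{(\E Y)^2}\le\sum_{J\ne\emptyset}q^{|J|}m^{-|J|/2}\le\Big(1+\frac q{\sqrt m}\Big)^{|E|}-1\le\frac{\lambda}{\sqrt m}.
\]
So the tables that are not good have density at most $q^{|E|}(1+m|E|)^k\exp(-\sqrt m/(2\lambda))$. This is at most $K^{-2}$, since $q^{|E|}\le\exp(\lambda)$ and $\sqrt m\ge\lambda^{14}$.

Suppose that $a$ is good and $s(a)\ne0$. Then for every piece, $\zeta=(a_e(\beta_e))_{e\in I}$ is forbidden. Otherwise $\zeta$ would extend to some $z\in Z$, and some $p\in X$ would have $z(a,p)=z$. This is impossible because $s(a)h(p)\ne0$.

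\emph{Step 3: the contribution of one piece.}
Fix a piece $X$ with label $(I,\beta)$ and a forbidden $\zeta\in\Sigma^I$. Let $h_X$ be $h$ on $X$ and zero elsewhere. Let $s_\zeta$ be $s$ on the good tables with $(a_e(\beta_e))_{e\in I}=\zeta$, and zero elsewhere. Where $s_\zeta(a)h_X(p)\ne0$, we may replace $W$ by the function $g:=W(\zeta,\cdot)$ of the coordinates outside $I$.

For $J\subseteq E\setminus I$ we have
\[
\E_p\big[h_X(p)\,g^{=J}(z(a,p))\big]=\sum_{\beta'\in[m]^J}\E\big[h_X\mathbf 1_{\{p_J=\beta'\}}\big]\;g^{=J}\big((a_e(\beta'_e))_{e\in J}\big).
\]
The terms on the right are orthogonal as functions of $a$. Indeed, of any two terms, one has mean zero in a table entry on which the other does not depend. By Cauchy--Schwarz, the squares of the coefficients sum to at most $m^{-|I|-|J|}\|h_X\|_2^2$. Therefore
\begin{equation}\label{eq:pattern}
\big|\E[g^{=J}(z(a,p))\,s_\zeta(a)\,h_X(p)]\big|\le m^{-|I|/2}\,m^{-|J|/2}\|g^{=J}\|_2\,\|s\|_2\|h_X\|_2 .
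\end{equation}

We claim that $m^{-|J|/2}\|g^{=J}\|_2\le\lambda^{2k+1}/K$ for every $J$. For $|J|\le k$, every extension of $\zeta$ to $I\cup J$ is forbidden. The claim then follows from $\|g^{=J}\|_2\le\|\E[g\mid z_J]\|_2$ and item 3 of Lemma \ref{lem:W}. For $|J|>k$, it follows from $|g|\le\lambda^{2k}$ and $m^{-k/2}\le1/K$.

Moreover $g^{=J}=0$ for $|J|>2k$, so at most $(1+|E|)^{2k}\le\lambda^{2k}$ sets $J$ contribute. Summing \eqref{eq:pattern} over them gives
\[
\big|\E[W(z(a,p))\,s_\zeta(a)\,h_X(p)]\big|\le\frac{\lambda^{4k+1}}K\,m^{-|I|/2}\,\|s\|_2\|h_X\|_2 .
\]

\emph{Step 4: summation.}
Sum the last bound over the at most $q^k$ forbidden $\zeta$, and then over the pieces, using Cauchy--Schwarz and \eqref{eq:kraft}. By Step 2 this accounts for all good tables and all pieces. The total is at most
\[
q^k(1+|E|)^{k/2}\,\frac{\lambda^{4k+1}}K\|s\|_2\|h\|_2\le\frac{\lambda^{5k+1}}K\|s\|_2\|h\|_2 .
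\]
There remain the tables that are not good and the pointers left over in Step 1. Each of these two sets has density at most $K^{-2}$. By $|W|\le\lambda^{2k}$ and Cauchy--Schwarz, each contributes at most $\lambda^{2k}K^{-1}\|s\|_2\|h\|_2$. Finally, $\lambda^{5k+1}+2\lambda^{2k}\le\lambda^{6k}/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
For each $i\in[N]$, the functions $s_i(a):=s^a_i$ and $h_i(p):=h^p_i$ satisfy the hypothesis of Lemma \ref{lem:rank1}. The vector $z(a,p)$ is uniform on $\Sigma^E$, so
\[
\frac12\le\E[Wf]=\sum_{i=1}^N\E[W(z(a,p))s_i(a)h_i(p)]
\le\frac{\lambda^{6k}}{2K}\sum_{i=1}^N\|s_i\|_2\|h_i\|_2
\le\frac{\lambda^{6k}}{2K}\sqrt{\E\|s^a\|^2\ \E\|h^p\|^2}.\qedhere
\]
\end{proof}

\section{What Reformulation Can Achieve}\label{sec:upper}

Both constructions in this section keep the original variables and append redundant variables $Gx$ with $G\ge0$. The objective becomes $(c,0)$, whose projection onto $\hat L$ has norm at most $\|P_Lc\|$. Sharpness can therefore decrease only through the stretching of distances.

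\subsection{Repairing one vertex}

\begin{proposition}\label{prop:vertex}
Let $x^\star$ be a vertex of $\F\ne\{x^\star\}$. There is a reformulation of $\F$ with at most $2n$ variables such that $\hat\theta^\star(c)\le\sqrt{2n}$ and $\hat\mu(c)\ge\mu(c)/\sqrt2$ for every $c$ whose unique optimal solution is $x^\star$.
\end{proposition}

\begin{proof}
Add the equation $x_i=0$ for every coordinate that vanishes on all of $\F$, and let $L'\subseteq L$ be the new null space. Let $I$ be the set of remaining coordinates that vanish at $x^\star$. The set
\[
U:=\{\xi\in\R^I:\ |\xi|\le h_I\text{ componentwise, for some }h\in L'\text{ with }\|h\|\le1\}
\]
is a convex body that is invariant under sign changes. Its minimum-volume enclosing ellipsoid is unique, so it has the form $\{\xi:\|D\xi\|\le1\}$ with $D$ positive diagonal. By John's theorem \cite{John}, $U$ contains this ellipsoid shrunk by the factor $\sqrt n$. Append the variables $Dx_I$.

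If $h\in L'$ and $h_I\ge0$, then $\|Dh_I\|\le\|h\|$, so $h$ is stretched by at most $\sqrt2$. This applies to $h=x-x^\star$ for $x\in\F$, and gives the bound on $\hat\mu$.

Now let $x\in x^\star+L'$ be close to $x^\star$. By the inner inclusion, there is $h\in L'$ with $h_I\ge x_I^-$ and $\|h\|\le\sqrt n\|Dx_I^-\|$. Then $x+h\in\F$. The lift of $x$ is therefore within $\sqrt{2n}\|Dx_I^-\|$ of $\hat\F$, while its distance from the orthant is at least $\|Dx_I^-\|$.
\end{proof}

\subsection{Repairing all vertices}

\begin{proposition}\label{prop:all}
Every matrix $A$ with $n$ columns has a reformulation such that, for all feasible $b$ and all $c$, every error ratio is at most $2n2^{n/2}$ and $\hat\mu(c)\ge\mu(c)/\sqrt2$.
\end{proposition}

\begin{proof}
For $I\subseteq[n]$, let $\mathcal T_I:=\{P_Ls:s\ge0,\ \operatorname{supp}s\subseteq I\}$. For each $I$ and each of the $2n$ signed coordinate vectors $d$, choose $s^{I,d}\ge0$ supported on $I$ such that $P_Ls^{I,d}$ is the projection of $d$ onto the cone $\mathcal T_I$. Let $G$ have the rows $(s^{I,d})^\top/\sqrt{2n2^n}$, and append the variables $Gx$. Since $\|P_Ls^{I,d}\|\le1$, we have $\|Gh\|\le\|h\|$ on $L$. So distances are stretched by at most $\sqrt2$, which gives the bound on $\hat\mu$.

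Let $x\in V\setminus\F$, let $\bar x$ be its projection onto $\F$, and let $I=\{i:\bar x_i=0\}$. The optimality conditions of the projection give $h:=\bar x-x\in\mathcal T_I$. Choose $d$ with $d^\top h\ge\|h\|/\sqrt n$. Since $(s^{I,d})^\top\bar x=0$ and $d-P_Ls^{I,d}$ lies in the polar cone of $\mathcal T_I$,
\[
-(s^{I,d})^\top x=(s^{I,d})^\top h\ge d^\top h\ge\|h\|/\sqrt n .
\]
The lift of $x$ is thus at distance at least $\|h\|/(n\sqrt{2^{n+1}})$ from the orthant, and at most $\sqrt2\|h\|$ from $\hat\F$.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:W}}\label{app:W}

We construct $2k+1$ distributions on $Z$ that are locally almost indistinguishable, and then glue their marginals together.

A \emph{potential} is an integer function $\phi$ on the vertices of the cylinder that vanishes on row $0$. It defines a vector $z=d\phi$ by
\[
z^{\rm h}_{r,i}=\phi_{r,i+1}-\phi_{r,i},\qquad z^{\rm v}_{r,i}=\phi_{r,i}-\gamma_r\phi_{r-1,i}.
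\]
Substitution shows that $\partial_C(d\phi)=0$ for every cell. Hence $d\phi\in Z$ when $\|\phi\|_\infty\le k^3$.

Let $\mathcal G_\xi$ be the distribution on $\Z$ with mass proportional to $\exp(-\pi(x-\xi)^2/k^4)$. For $j\in[2k+1]$, draw the values $\phi_{r,i}$, $r\ge1$, independently: from $\mathcal G_{\omega_r}$ if $1\le i\le j$, and from $\mathcal G_0$ otherwise. Let $\nu_j$ be the law of $d\phi$ conditioned on $\|\phi\|_\infty\le k^3$. It is supported on $Z$. The conditioning excludes an event of probability $O(k^4\exp(-k^2))$, which is $O(k^4/K)$. Let \emph{seam $j$} be the set of horizontal edges between columns $j$ and $j+1$.

\begin{lemma}\label{lem:seam}
Suppose that $I\subseteq E$ has at most $2k$ edges and is disjoint from seams $j$ and $j'$. Then the laws of $z_I$ under $\nu_j$ and $\nu_{j'}$ are within total variation distance $\lambda/K$.
\end{lemma}

\begin{proof}
It suffices to prove the bound $O(k^4/K)$ without the conditioning. Let $j<j'$. The connected components of the graph formed by $I$ involve independent variables, and there are at most $2k$ of them. So consider one component, with vertex set $\Gamma$. It has at most $2k+1$ vertices, which lie in at most $2k+1$ consecutive rows. It lies either inside the columns $j+1,\dots,j'$ or outside them. In the second case the two laws agree. In the first case the centers are $0$ for $j$ and $\omega_r$ for $j'$.

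If $\Gamma$ meets row $0$, then $\omega_r=1/K$ on all its rows. The derivative in $\xi$ of the mass function of $\mathcal G_\xi$ has $\ell_1$ norm equal to $2\pi k^{-4}$ times the mean absolute deviation of $\mathcal G_\xi$, and this product is $O(1)$. So the two laws differ by $O(k/K)$.

Otherwise, $\omega_r$ doubles at most once along the rows of $\Gamma$. The vector of centers is therefore $\xi y$ for a fixed $y\in\{1,2\}^\Gamma$, with $\xi=0$ for $j$ and some $\xi>0$ for $j'$. Adding $y$ to $\phi$ does not change $d\phi$ on the edges of the component. So it suffices to compare the probabilities of each coset $\phi+\Z y$. Write $\phi=\phi^\perp+x_0y$ with $\phi^\perp\perp y$. The unnormalized mass of the coset is
\[
\exp\big(-\pi\|\phi^\perp\|^2/k^4\big)\sum_{x\in\Z}\exp\big(-\pi(x+x_0-\xi)^2\|y\|^2/k^4\big).
\]
Poisson summation gives, uniformly in $\xi'\in\R$ and $\varsigma\ge1$,
\[
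\sum_{x\in\Z}\exp\big(-\pi(x-\xi')^2/\varsigma^2\big)=\varsigma\,\big(1+O(\exp(-\pi\varsigma^2))\big).
\]
Apply this to the coset sum, with $\varsigma^2=k^4/\|y\|^2\ge k^4/(8k+4)\ge k^2$, and to the $|\Gamma|$ normalizing constants, with $\varsigma=k^2$. It follows that the probability of the coset depends on $\xi$ only through a factor $1+O(k\exp(-k^2))$. Again the two laws differ by $O(k/K)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:W}]
The $2k+1$ seams are disjoint. So for each $I\subseteq E$ with $|I|\le2k$ we can choose a seam $j(I)$ disjoint from $I$. Let $\psi_I(z_I)$ be the density of $z_I$ under $\nu_{j(I)}$ with respect to the uniform distribution, so that $0\le\psi_I\le q^{|I|}$. Define
\[
W:=\sum_{|I|\le2k}\psi_I^{=I}.
\]
Since $|\psi_I^{=I}|\le(2q)^{|I|}$, we have $|W|\le(1+2q|E|)^{2k}\le\lambda^{2k}$. This proves item 1.

For a single edge $e$ we have $\E[W\mid z_e]=\psi_{\{e\}}$. So $\E[Wz_e]$ is the mean of $z_e$ under a distribution $\nu_j$ whose seam does not contain $e$. Let $e$ be the horizontal edge from $(H,i)$ to $(H,i+1)$, so that $i\ne j$. The centers in row $H$ are the integers $0$ and $1$, and by symmetry they are the means of the potentials before conditioning. Hence the mean of $z_e$ is $1$ if $i=0$ and $0$ otherwise, up to an exponentially small error from the conditioning. Summing over $i$ gives $\E[Wf]=1+o(1)$, which proves item 2.

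Finally, let $J\subseteq I$ with $|I|\le2k$. Then $J$ is disjoint from the seams $j(I)$ and $j(J)$, so Lemma \ref{lem:seam} gives $|\psi_J^{=J}-\psi_I^{=J}|\le(2q)^{|J|}\lambda/K$. Summing over $J\subseteq I$,
\[
\big|\E[W\mid z_I]-\psi_I\big|\le(1+2q)^{2k}\lambda/K\le\lambda^{2k+1}/K .
\]
The density $\psi_I$ vanishes at every forbidden $\zeta$, because $\nu_{j(I)}$ is supported on $Z$. This proves item 3.
\end{proof}

\section{Proof of Corollary \ref{cor:iter}}\label{app:iter}

We drop the hats, so that $A,b,c$ are the reformulated data and $Ac=0$. Theorem \ref{thm:matrix} gives $R\ge K^{1-\eps}/(4\rho\sqrt n)$. One PDHG step maps $z=(x,y)$ to $z'=(x',y')$, where
\[
x'=P_{\R^N_+}\big(x-\tau(c-A^\top y)\big),\qquad y'=y+\sigma\big(b-A(2x'-x)\big).
\]
Let $M=\begin{pmatrix}I/\tau&A^\top\\A&I/\sigma\end{pmatrix}$. The step-size condition gives $\|z\|_M^2\ge\frac12(\|x\|^2/\tau+\|y\|^2/\sigma)$. The step satisfies $M(z-z')=(c-A^\top y'+\nu,\ Ax'-b)$, where $\nu$ lies in the normal cone of the orthant at $x'$. For the starting point $z^0=(x^0,0)$, with $x^0$ feasible, it follows that
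\[
(z-z')^\top M(z'-z^0)\ \ge\ c^\top(x'-x^0)\ \ge\ -\sqrt{2\tau}\,\|c\|\,\|z'-z^0\|_M .
\]
Hence $\|z'-z^0\|_M\le\|z-z^0\|_M+\sqrt{2\tau}\|c\|$. Restarting at an average of earlier iterates preserves any bound on this distance. So after $T$ steps the slack $s=c-A^\top y$ satisfies
\[
\|s-c\|\le\|A\|\sqrt{2\sigma}\cdot T\sqrt{2\tau}\,\|c\|\le T\|c\| .
\]
The initial slack is $c$, and $\dist(c,\mathcal S^\star)\ge(R-1)\|c\|$. Halving this distance therefore requires $T\ge(R-1)/2$. \qed

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem{PDLP} D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue, and W.~Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{NeurIPS}, 2021.

\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 201, 2023.

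\bibitem{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 63, 2016.

\bibitem{DHNV} D.~Dadush, S.~Huiberts, B.~Natura, and L.~A. V\'egh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. \emph{Math. Program.}, 204, 2024.

\bibitem{DL} J.~Dentes and H.~Lu. Reformulation techniques for PDLP with applications to QUBO and joint replenishment. arXiv:2611.05076, 2026.

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 62, 2015.

\bibitem{GHJ} M.~G\"o\"os, A.~Hollender, S.~Jain, G.~Maystre, W.~Pires, R.~Robere, and R.~Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. \emph{SIAM J. Comput.}, 49, 2020.

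\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948.

\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017.

\bibitem{LS} N.~Linial and A.~Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures Algorithms}, 34, 2009.

\bibitem{LMMPZ} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang. Lifting with sunflowers. \emph{ITCS}, 2022.

\bibitem{MR} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37, 2007.

\bibitem{PVZ} J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. \emph{Math. Program.}, 187, 2021.

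\bibitem{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem{XF} Z.~Xiong and R.~M. Freund. Computational guarantees for restarted PDHG for LP based on ``limiting error ratios'' and LP sharpness. arXiv:2312.14774, 2023.

\bibitem{XFrel} Z.~Xiong and R.~M. Freund. On the relation between LP sharpness and limiting error ratio and complexity implications for restarted PDHG. arXiv:2312.13773, 2023.

\bibitem{XFlevel} Z.~Xiong and R.~M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.

\end{thebibliography}
\end{document}
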